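# Learning Power-Law Multi-Index Models at Every Large Width: Competition, Emergence Times and Two Scaling Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws in training time have been proved for two-layer networks whose activation is purely quadratic or has no quadratic part. Both cases give the exponent $(2\beta-1)/\beta$ when the teacher weights decay like $j^{-\beta}$. We show that ReLU-type activations obey a different law. We study unmodified population gradient flow on a network with an output bias and an orthogonal teacher with $\beta>1$. We determine the emergence times of the teacher directions, and the loss curve, up to a factor $1\pm\varepsilon$. The result holds at every width $m$ above a threshold that is at most quasi-polynomial, including $m=\infty$, and gives

$$\mathcal L(t)\asymp t^{-\frac{2\beta-1}{\beta+1/2}}+(t\log m)^{-\frac{2\beta-1}{\beta+1}} .$$

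The ambient dimension does not appear, because competition between neurons removes each learned direction from the search for the remaining ones. The mean-field limit has only the first term, so its exponent differs from the one that a finite network eventually follows. Keeping pace with the limit takes a width that is stretched-exponential in the inverse loss.

## 1 Introduction

One explanation of neural scaling laws is that a network acquires many features one after another, and that these abrupt events add up to a power law [MLGT23]. A basic test case is the orthogonal multi-index target

$$f_*(x)=\sum_{j=1}^r a_j\,\sigma(w_j^{*\top}x),\qquad x\sim N(0,I_d),$$

with weights decaying like $j^{-\beta}$. The training dynamics are understood when $\sigma$ has no Hermite component of degree at most two [RNWL25], and when $\sigma$ is quadratic [BEVW25]. In both cases direction $j$ is learned at a time proportional to $1/a_j$, essentially as if the other directions were absent.

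ReLU-type activations have both quadratic and higher-order parts. The network fits the quadratic part early, and its neurons interact from then on. For equal weights and polylogarithmic $r$, Zhou, Xu, Du and Fazel [ZXDF26] analyzed a modified gradient flow in this regime. They found that aligned neurons take over the mass of unaligned ones through a Lotka–Volterra competition. They also pointed out that an infinitely wide network contains neurons that are better initialized than any in a finite sample. We show that these two effects determine the scaling law.

**Theorem 1.1** (Informal version of Theorem 3.1). *Let $a_j\propto n_j^{-\beta}$, where $\beta>1$, $n_j=j+j_0$, and $j_0$ is at least polylogarithmic in $d$. At every sufficiently large width $m\le\infty$, gradient flow from standard initialization learns direction $j\le r/2$ at time $(1\pm\varepsilon)\tau_j$. The times $\tau_j$ solve an explicit recursion and satisfy*

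$$\tau_j\asymp\frac1{a_j}\Big(\sqrt{n_j}+\frac{n_j}{\log m}\Big).$$

### 1.1 Related work, main difficulties and contributions

**Scaling laws from feature learning.** The time exponent in [RNWL25, BEVW25] is $(2\beta-1)/\beta$. To our knowledge, both of our time exponents are new. The number $(2\beta-1)/(\beta+1)$ also occurs in [RNWL25], but as an exponent in compute $mt$ and for a different reason. Statistical scaling laws for such targets are studied in [DKLM26, NB26].

**Competition as a cascade.** For equal weights, the quadratic term confines the search to the teacher subspace [RL24, ZXDF26]. For decaying weights, we show that the search space keeps shrinking. Its effective dimension for direction $j$ is $\sum_{k\ge j}a_k/a_j\asymp n_j$. Each emergence time therefore depends on all earlier ones, and errors must be controlled through up to order $d$ overlapping transitions.

**Finite versus infinite width.** Mean-field limits [CB18, MMN18] can be transferred to polynomial width in several settings [LMZ20, MHDGM23, GWB25]. Glasgow and Bruna [GB26] obtain a transfer that is uniform in time when the mean-field loss decays faster than $t^{-2}$. See also [IMF27] on exponential width requirements. In our model the two networks have different scaling exponents. The mean-field exponents fill the interval $(2/3,2)$, so the separation occurs arbitrarily close to the critical rate of [GB26].

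**Comparison with work on orthogonal teachers.** The analysis in [LMZ20] uses truncated updates and a bounded condition number. The analysis in [ZXDF26] uses equal weights, $r<\log^3d$, and schedules for weight decay and step size. We allow $r$ up to $d$ and a polynomial condition number, and we do not modify the flow. Unlike these works, we include an output bias and treat only the population loss.

We borrow the symmetrized network and the competitive ODE from [ZXDF26]. The favorable sign of the interaction term in a coupling argument is used in [MHDGM23, GWB25, ZXDF26]. Our additions are a reference network driven by the true aligned masses, and an amplification bound valid for arbitrarily rare neurons.

## 2 Preliminaries and problem setup

**Notation.** We write $|w|$ for the Euclidean norm, $\bar w=w/|w|$, and $p_k=\bar w_k^2$. The norm $\|\cdot\|$ is the Gaussian $L^2$ norm for functions and the operator norm for linear maps. Constants $c,C$, and those in $\asymp$, depend only on $\sigma$ and the constant $K$ below.

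**Setup.** By rotation invariance, $w_j^*=e_j$. Put $a_j=0$ for $j>r$. Let $\nu$ be the empirical measure of $m$ independent $N(0,I_d)$ vectors, or $N(0,I_d)$ itself if $m=\infty$. The neuron labeled $g$ starts at $w(0;g)=\sqrt s\,g$, so standard initialization is $s=1/d$. With the 2-homogeneous parametrization of [LMZ20, ZXDF26], the network and loss are

$$f_t(x)=h+\int |w|^2\sigma(\bar w^\top x)\,d\nu,\qquad \mathcal L(t)=\tfrac12\|f_t-f_*\|^2 .$$

Training follows

$$\dot w=-\mathbb E_x\big[(f_t-f_*)\,\nabla_w\big(|w|^2\sigma(\bar w^\top x)\big)\big],\qquad \dot h=-m\,\mathbb E_x[f_t-f_*],\qquad h(0)=0. \tag{1}$$

For finite $m$, this is gradient flow on all parameters with the common learning rate $m$. For $m=\infty$, the second equation is replaced by $\mathbb E_x[f_t-f_*]=0$.

**Assumption 1** (Activation). *The function $\sigma$ is even. Its squared Hermite coefficients $c_i=\hat\sigma_i^2$ satisfy $c_2,c_4>0$ and $\sum_i i^{5/4}c_i<\infty$.*

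This covers $\sigma(x)=|x|$, and hence ReLU with neurons initialized in opposite pairs. We write $c_*=\sum_{i\ge4}c_i$.

**Assumption 2** (Teacher and initialization). *Let $\log^8d\le j_0\le r\le d$ and $n_j=j+j_0$. For a constant $K$,*

$$1+1/K\le n_j\log(a_j/a_{j+1})\le K\quad(j<r),\qquad a_1,s\in[d^{-K},d^K].$$

*Moreover, either $ds\le a_r$ or $j_0\ge d^{3/4}$.*

The last condition makes the mass outside the teacher subspace negligible when directions emerge. It holds under standard initialization whenever $a_r\ge1$.

**Hermite decomposition.** Let $\phi(w)=|w|^2(\sigma(\bar w^\top\cdot)-\hat\sigma_0)$. With $\rho=\bar w^\top\bar w'$,

$$\langle\phi(w),\phi(w')\rangle=|w|^2|w'|^2\big(c_2\rho^2+\kappa(\rho)\big),\qquad \kappa(\rho)=\sum_{i\ge4}c_i\rho^i .$$

The gradient involves the functions

$$q(p)=\sum_{i\ge4}ic_ip^{i/2-1},\qquad \psi(p)=\sum_{i\ge4}(i-2)c_ip^{i/2}.$$

On $[0,1]$ we have $4c_4p\le q(p)\le4c_4p+Cp^2$ and $0\le\psi(p)\le Cp^2$. Termwise differentiation shows that $q-\psi$ increases from $0$ to $2c_*$.

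## 3 Main results

Define times $\tau_1<\dots<\tau_r$ together with functions $B$ and $\Theta$ by

$$B(t)=\sum_{k:\tau_k>t}a_k,\qquad \Theta(t)=\int_0^t\frac{dt'}{B(t')},$$

$$\tau_j=\min\Big\{t+\frac{z}{8c_*a_j}\ :\ 0<z\le2\log m,\quad 8c_4a_j^2\,z\,\Theta(t)\ge1\Big\}. \tag{2}$$

This is a recursion. The minimum for $j$ only involves $\Theta$ before $\tau_j$, which is determined by $\tau_1,\dots,\tau_{j-1}$. We call a pair $(t,z)$ satisfying the constraints *feasible for $j$*. Set $\tau_k=\infty$ for $k>r$, and

$$T=\tau_{\lfloor2r/3\rfloor},\qquad H=\log d+\log(2a_1/a_r)\log^+(a_1/s).$$

Let $M_j(t,p)=\int|w|^2\mathbf 1\{p_j\ge p\}\,d\nu$ be the mass of neurons whose squared overlap with $e_j$ is at least $p$.

**Theorem 3.1** (Main result). *Under Assumptions 1 and 2, for each $\varepsilon\in(0,1/2)$ there is $C_\varepsilon$ with the following property. If $d\ge C_\varepsilon$ and $e^{C_\varepsilon H}\le m\le\infty$, then with probability at least $1-\varepsilon$, for all $t\le T$ and $j\le r$:*

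*(a) $M_j(t,\varepsilon)\le\varepsilon a_j$ if $t\le(1-\varepsilon)\tau_j$.*

*(b) $M_j(t,1-\varepsilon)=(1\pm\varepsilon)a_j$ if $t\ge(1+\varepsilon)\tau_j$.*

*(c) $\mathcal L(t)=(1\pm\varepsilon)\frac{c_*}2\sum_{k:\tau_k>t}a_k^2$ if $t\ge\tau_1$.*

*For $j\le3r/4$ we have $\tau_j\asymp(\sqrt{n_j}+n_j/\log m)/a_j$. If also $n_j/\log^2m\to\infty$, then*

$$\tau_j=\frac{1+o(1)}{16c_4\,a_j\log m}\sum_{k=1}^r\frac{\min(a_j,a_k)}{\max(a_j,a_k)} . \tag{3}$$

The sum in (3) counts the directions whose weight is comparable to $a_j$. It takes the place of the ambient dimension.

The required width is always at most $d^{O(\log r)}$. It is polynomial when $a_1/a_r$ is bounded. It is also polynomial when $s\ge a_1$ and $j_0\ge d^{3/4}$, a case that allows a polynomial condition number.

**Corollary 3.2** (Two exponents). *Let $a_j=a\,n_j^{-\beta}$ with $\beta>1$. On the event of Theorem 3.1, for $\tau_1\le t\le T$,*

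$$\mathcal L(t)/a^2\asymp(at)^{-\frac{2\beta-1}{\beta+1/2}}+(at\log m)^{-\frac{2\beta-1}{\beta+1}} .$$

| Setting | Dependence of emergence time on $j$ | Loss exponent |
|---|---|---|
| Quadratic activation [BEVW25] | $1/a_j$ | $(2\beta-1)/\beta$ |
| No quadratic part [RNWL25] | $1/a_j$ | $(2\beta-1)/\beta$ |
| ReLU-type, $n_j\ll\log^2m$ or $m=\infty$ | $\sqrt{n_j}/a_j$ | $(2\beta-1)/(\beta+\frac12)$ |
| ReLU-type, $n_j\gg\log^2m$ | $n_j/a_j$ | $(2\beta-1)/(\beta+1)$ |

Consider a time in the range of the corollary at which the mean-field loss is $a^2\xi$. Comparing the two terms shows that, among the widths covered, the finite network's loss is within a constant factor of it exactly when

$$\log m\gtrsim\xi^{-1/(4\beta-2)} .$$

The possibility of a super-polynomial dependence on accuracy was raised in [ZXDF26] as a difficulty for coupling proofs. Here it is a property of the dynamics.

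Section 4 constructs the reference network, Section 5 describes the dynamics in its field, and Section 6 couples it to the true network.

## 4 Symmetry in the dynamics

**Parameters.** It suffices to prove the theorem, with probability tending to one, along any sequence with $d\to\infty$ and $\log m/H\to\infty$. Fix a small constant $\delta\ll\varepsilon$. Let $\omega\to\infty$ so slowly that $\omega^6H\le\min(\log m,\log^3d)$, and set

$$\Lambda=\omega^3H,\qquad \iota=e^{-\Lambda/100},\qquad z_j=\min(\log m,\sqrt{n_j}),\qquad \eta(t)=\frac1{z_1\,(t+1/\max(a_1,s))}.$$

The letter $P$ denotes any deterministic quantity of size $e^{o(\Lambda)}$, such as $d^{O(1)}$ or $e^{O(\omega H)}$. All $o(1)$ terms are uniform over times, coordinates and neurons. Since $T\le d^{O(1)}$ by Lemma A.1,

$$z_1\ge\omega^3\Lambda,\qquad \Lambda\log d=o(\sqrt{j_0}),\qquad \eta\ge1/P,\qquad \int_0^T\eta\,dt\le C\omega^{-6}.$$

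**Dense and exceptional neurons.** Let $X(g)$ be the least $x\ge0$ such that, for every interval $I\subset[d]$,

$$\big|\,|g_I|-|I|^{1/2}\big|\le\sqrt x,\qquad \Big(\sum_{k\in I}g_k^4\Big)^{1/4}\le2|I|^{1/4}+\sqrt x .$$

In particular, $|g_k|\le1+\sqrt{X(g)}$. Neurons in $\mathcal D=\{X\le\Lambda\}$ are *dense*. The others form the *exceptional* set $\mathcal E$. Exceptional neurons start with negligible mass and do all the learning of individual directions. Put

$$\hat a_k(t)=\int_{\mathcal E}w_k^2\,d\nu .$$

Round $a_k-\hat a_k$ to a multiple of $\iota^{10}$ at times that are multiples of $\iota^{10}$, and interpolate linearly. We call the resulting path $y=(y_k)$ the *driver*. Rounding leaves few enough possible drivers for a union bound.

**The symmetrized network.** Let $\tilde\phi(u)$ be the average of $\phi(u)$ over all coordinate sign flips of $u$. For $g\in\mathcal D$, define reference particles by $u(0)=\sqrt s\,g$ and $\dot u=F_t(u)$, where

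$$F_t(w)=D\phi(w)^*\Big[\sum_ky_k\phi(e_k)-\tilde f\Big],\qquad \tilde f=\int_{\mathcal D}\tilde\phi(u)\,d\nu .$$

Write $b_k=\int_{\mathcal D}u_k^2\,d\nu$. Let $U_t(w)\ge0$ be the contribution of Hermite degrees at least four to $\langle\phi(w),\tilde f\rangle$. Symmetry makes the second moment diagonal, so

$$F_{t,k}(w)=w_k\Big[2c_2(y_k-b_k)+y_kq(p_k)-\sum_ly_l\psi(p_l)\Big]-\partial_kU_t(w). \tag{4}$$

The first term is the same for all neurons. We record it in

$$\lambda_k(t)=s\exp\Big(4c_2\int_0^t(y_k-b_k)\,dt'\Big).$$

For $g\in\mathcal E$, let $u$ be the projection of $w$ onto the axis of its largest coordinate in absolute value. The coupling error is

$$\Delta^2=\int|w-u|^2\,d\nu .$$

## 5 Training dynamics in the symmetrized field

### 5.1 The stages for one direction

This subsection explains (2) informally. The proofs are in Appendices C and D.

**Stage 1: fitting degree two.** The factor $\lambda_j$ follows a logistic equation and reaches $a_j$ in time $O(\log d/a_j)$. A dense neuron then has $w_j\approx\sqrt{a_j}\,g_j$ and $|w|^2\approx B(t)$.

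**Stage 2.1: search.** The whitened coordinate $\zeta_j\approx w_j/\sqrt{\lambda_j}$ obeys $\frac d{dt}\zeta_j^{-2}\approx-8c_4a_j^2/B$. A neuron with $g_j^2=z$ therefore aligns with $e_j$ when $8c_4a_j^2z\Theta(t)=1$.

**Stage 2.2: growth.** Such neurons make up a fraction $e^{-z/2}$ of the network, and they exist only if $z\le2\log m$. Once aligned, their mass grows at rate $4c_*a_j$, so they need a further time $z/(8c_*a_j)$. Optimizing over $z$ gives (2). The change of exponent occurs when the optimizer reaches the largest value in the sample, as in the random energy model [Der81].

**Stage 2.3: exclusion.** Aligned and dense mass now compete:

$$\dot{\hat a}_j\approx4\hat a_j\big[c_2(a_j-\hat a_j-b_j)+c_*(a_j-\hat a_j)\big],\qquad \dot b_j\approx4c_2b_j(a_j-\hat a_j-b_j).$$

The aligned mass wins, and $b_j$ decays like $1/t$. Thus $a_j$ leaves $B$, which speeds up every remaining search.

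### 5.2 Induction hypothesis

**Lemma 5.1.** *With probability $1-o(1)$, for all $t\le T$ and $k\le d$:*

*(a) $\hat a_k\le a_k+\iota$, and $\hat a_k\le\iota$ if $t\le(1-\delta)\tau_k$.*

*(b) $\max(a_k-\hat a_k,\lambda_k)\le\omega/t$ if $t\ge(1+\delta)\tau_k$.*

*(c) $|b_k/\lambda_k-1|\le1/\omega$ and $\sup_{w\ne0}\|\nabla^2U_t(w)\|\le\omega\eta$.*

*(d) $\Delta\le\iota^4$.*

The tolerance $\delta$ does not accumulate along the cascade. If all earlier directions were late by a factor $1+\delta$, the search clock would read $(1+\delta)\Theta(t/(1+\delta))$. Because of the prefactor, the next direction would be late by strictly less.

## 6 Coupling the symmetrized network and the true network

Let $\chi=\mathbb E_x[f_t-f_*]$ and

$$E=\int\phi(w)\,d\nu-\sum_k(a_k-y_k)\phi(e_k)-\tilde f .$$

Then (1) becomes

$$\dot w=F_t(w)-D\phi(w)^*E-2\hat\sigma_0\chi w. \tag{5}$$

**Lemma 6.1** (Coupling). *As long as the conditions of Lemma 5.1 hold, $\Delta\le P\iota^5$.*

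Exceptional neurons can grow by factors far larger than $1/\iota$, so we never compare them with another trajectory. We only measure their distance to the axes.

The remaining danger is a neuron that grows in two coordinates at once. Lemma D.2 shows, roughly, that coordinate $j$ gains at most a factor $e^{0.6g_j^2}$ in mass. Starting with two squared coordinates above $z$ has probability about $e^{-z}$, so such neurons never matter. Appendix E gives the proof.

## 7 Conclusion

For ReLU-type activations, the time to learn a feature depends on which other features are still unlearned. This produces a dimension-free scaling law whose exponent changes at index $n_j\asymp\log^2m$. The mean-field limit only sees the part before the change.

Several restrictions remain. We need a flat head of polylogarithmic length, and we do not follow the last third of the directions. For widely spread weights under standard initialization, our width threshold is quasi-polynomial; the loss occurs in Lemma E.1. Removing the output bias would add a global constraint on the mass, which our proof does not cover. Finite samples and discrete steps are also left open.

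## A Omitted proofs for Sections 3 and 5

Let $r'=\lfloor3r/4\rfloor$. For $j\le k\le r$, Assumption 2 gives

$$(n_k/n_j)^{1+1/K}\le a_j/a_k\le(n_k/n_j)^{2K}.$$

Hence, for $j\le r'+1$,

$$\sum_{k\ge j}a_k\asymp n_ja_j,\qquad \sum_{k\ge j}a_k^2\asymp n_ja_j^2. \tag{6}$$

Fix a minimizer $(t_j^*,z_j^*)$ in (2).

**Lemma A.1.** *For $j\le k\le r'$ and $0<t\le\gamma t\le\tau_{r'}$:*

*(a) $\tau_j\asymp n_j/(z_ja_j)$.*

*(b) $\gamma\le\Theta(\gamma t)/\Theta(t)\le\gamma^C$, and $a_j^2\Theta(\tau_j)\asymp1/z_j$.*

*(c) $\tau_k/\tau_j\ge(n_k/n_j)^c$.*

*(d) $z_j^*\asymp z_j$ and $t_j^*\asymp\tau_j$.*

*(e) Formula (3) holds when $n_j/\log^2m\to\infty$.*

*Proof.* (a) Before $\tau_j$ we have $B\ge cn_ja_j$, so feasibility forces $t_j^*\ge cn_j/(a_jz_j^*)$. Minimizing $n_j/z+z$ over $z\le2\log m$ gives the lower bound.

For the upper bound, let $l$ be the largest index with $n_l\le n_j/2$, and read $\tau_l=0$ if there is none. After $\tau_l$ we have $B\le Cn_ja_j$. Taking $z=z_j$ gives $\tau_j\le\tau_l+Cn_j/(z_ja_j)$. Iterating yields a geometric sum.

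(b) By (a) and (6), $B(t/2)\le CB(t)$. Since $B$ is nonincreasing, $ct/B(t)\le\Theta(t)\le t/B(t)$. Equivalently, $1\le t\dot\Theta/\Theta\le C$. Both claims follow.

(c) Put $\gamma=a_j/a_k$. By (b), the pair $(\gamma^{-2/C}t_k^*,z_k^*)$ is feasible for $j$. Hence $\tau_j\le\gamma^{-c}\tau_k$.

(d) Feasibility and (b) give $z_j^*\ge cz_j$. Also $z_j^*\le\min(2\log m,8c_*a_j\tau_j)\le Cz_j$. The lower bound on $t_j^*$ from the proof of (a) now gives $t_j^*\ge c\tau_j$.

(e) If $n_l\gg\log^2m$, the second summand in (2) is $o(\tau_l)$ for every allowed $z$. By (b),

$$\Theta(\tau_l)=\frac{1+o(1)}{16c_4a_l^2\log m}.$$

Insert this into the identity $\tau_j=\int_0^{\tau_j}B\,d\Theta=\sum_la_l\Theta(\tau_l\wedge\tau_j)$. Choose $N$ with $\log^2m\ll N\ll n_j$. By (a) and (b), the indices with $n_l\le N$ contribute $o(\tau_j)$ both to this identity and to (3). ∎

Define

$$J(t)=\min\{k:\tau_k>t\},\qquad J_-=J\big(t/(1+\delta)\big),\qquad J_+=J\big(t/(1-\delta)\big).$$

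By Lemma A.1(c), for small $\delta$ and all $t\le T$,

$$T<(1-\delta)\tau_{r'},\qquad J_+\le r',\qquad n_{J_+}\le(1+C\delta)n_{J_-}. \tag{7}$$

**Proof of Lemma 5.1.** Work on the event of Lemma B.1. At time zero, the conditions hold strictly by Lemmas B.1 and F.2. Let $t_\dagger\le T$ be the supremum of the times up to which they hold. Appendices C–E work on $[0,t_\dagger)$ and improve each condition:

- Lemmas D.1 and D.2 improve (a).
- Lemma D.3 improves (b), starting strictly before $(1+\delta)\tau_k$.
- Lemma C.5 improves (c).
- Lemma 6.1 improves (d).

By continuity, the conditions hold on all of $[0,T]$. ∎

**Proof of Theorem 3.1.** The claims about $\tau_j$ are in Lemma A.1. Dense neurons have $\max_kp_k=o(1)$, by Lemma C.5 and (16) below. Thus $M_j(t,\varepsilon)\le\hat a_j/\varepsilon$, which proves (a).

Next, $M_j(t,1-\varepsilon)=\hat a_j+O(\Delta^2/\varepsilon)$. Since $\omega/\tau_j=o(a_j)$, Lemma 5.1 proves (b).

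For (c), write $J=J(t)$ and note that $t\asymp\tau_J$. The terms $E$ and $\chi$ are negligible, by Lemma D.1 and (9). It remains to evaluate $\frac12\|\sum_ky_k\phi(e_k)-\tilde f\|^2$. By Lemmas 5.1 and C.2, the coordinates fall into three groups:

- For $k<J_-$, both $|y_k|$ and $b_k$ are $o(a_J)$.
- For the $O(\delta n_J)$ indices in $[J_-,J_+)$, both are $O(a_J)$.
- For $k\ge J_+$, we have $y_k=a_k\pm2\iota$ and $b_k=(1+o(1))\ell_k$, with $\ell_k$ as in Appendix C.

By Lemma C.1(c), the degree-two part $\frac{c_2}2\sum_k(y_k-b_k)^2$ is $O(\delta n_Ja_J^2)$. In degrees at least four, $\sum_ky_k\phi(e_k)$ has squared norm

$$c_*\sum_ky_k^2=(1+O(\delta))\,c_*\sum_{k\ge J}a_k^2 .$$

In these degrees, $\tilde f$ has squared norm $\int_{\mathcal D}U_t(u)\,d\nu\le C\max_k\lambda_k^2=o(n_Ja_J^2)$, by Lemma C.5. Together with (6), this proves (c). ∎

**Proof of Corollary 3.2.** We have $\mathcal L(t)\asymp a^2n_J^{1-2\beta}$ and $at\asymp n_J^{\beta+1/2}+n_J^{\beta+1}/\log m$. Eliminate $n_J$. ∎

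## B Initialization

Let $(v_k)$ be nonnegative, nonincreasing weights on an interval, with sum $V$ and maximum $v$. Writing them as an integral of indicators of intervals, and using Cauchy–Schwarz, gives

$$\Big|\sum_kv_kg_k^2-V\Big|\le2\sqrt{XvV}+Xv,\qquad \sum_kv_kg_k^4\le C(V+X^2v). \tag{8}$$

Let $g^{(j)}$ be $g$ with its $j$th coordinate replaced by $1$. For $j\le r'$, put

$$W_j=\big\{g:\ z_j^*/(1+\delta/2)\le g_j^2\le z_j^*,\ \ X(g^{(j)})\le\Lambda\big\}\subset\mathcal E .$$

**Lemma B.1.** *With probability $1-o(1)$, and surely if $m=\infty$:*

*(a) For all $j\ne k$, the $\nu$-integrals of $e^{X/3}$, $e^{(1/2-\delta/4)g_j^2}$ and $e^{0.9\min(g_j^2,g_k^2)}$ are at most $P$. In particular, every neuron has $X\le4\log m$ and $(1-3\delta/4)g_j^2\le2\log m$.*

*(b) For all $k$, $\int_{\mathcal D}g_k^2\,d\nu=1+O(\omega^{-2})$ and $\int g_k^4\,d\nu\le4$.*

*(c) For all $j\le r'$, $\nu(W_j)\ge e^{-z_j^*/2}$.*

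*(d) At every grid time, $\big\|\int_{\mathcal D}\phi(u)\,d\nu-\tilde f\big\|\le\iota^{10}\sup_{\mathcal D}|u|^2$.*

*Proof.* Gaussian concentration gives $\mathbb P(X>x)\le Cd^2e^{-(\sqrt x-1)^2/2}$. The expectations in (a) are therefore polynomial in $d$, and Markov's inequality proves (a). Part (b) follows from Chebyshev's inequality and (a).

The two conditions defining $W_j$ are independent, and the second has probability $1-o(1)$. So $W_j$ has Gaussian measure at least $e^{-z_j^*/2+c\delta z_j^*}$. Since $me^{-z_j^*/2}\ge1$ and $z_j^*\gg\log d$, Chebyshev's inequality and a union bound prove (c).

Before proving (d), we record some a priori bounds. The loss is nonincreasing, starts below $P$, and dominates

$$\tfrac12\chi^2+\tfrac{c_2}2\Big\|\int ww^\top d\nu-\operatorname{diag}(a)\Big\|_F^2 .$$

Thus $|\chi|$ and $M=\int|w|^2d\nu$ are at most $P$, and $|\dot w|\le P|w|$. For finite $m$ we also have $\dot\chi=-m\chi+\hat\sigma_0\dot M$. Therefore

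$$|y_k-(a_k-\hat a_k)|\le P\iota^{10},\qquad \int_0^T|\chi|\,dt\le\iota^{10},\qquad |\chi(t)|\le\iota^{10}\ \text{ for }t\ge\tau_1. \tag{9}$$

In particular, the driver belongs to a deterministic set of at most $\exp(P\iota^{-10})$ paths.

Fix one such path, and condition on the absolute values of all initial coordinates. These determine $\mathcal D$ and $F_t$. The field commutes with sign flips, so the reference particles are fixed vectors multiplied by independent uniform signs. By a second-moment bound and McDiarmid's inequality, the norm in (d) is at most $C\sqrt{(1+x)/m}\,\sup_{\mathcal D}|u|^2$ with probability $1-e^{-x}$.

Take $x=P\iota^{-10}$ and a union bound over paths and grid times. This proves (d), because $\log m\gg\Lambda$. For $m=\infty$, the norm vanishes by symmetry. ∎

## C Stage 1: the dense population

From now on we assume Lemma B.1 and the conditions of Lemma 5.1. In particular, $-2\iota\le y_k\le a_k+\iota$.

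### C.1 Common factors

Define the logistic solutions $\ell_k$ by

$$\frac1{\ell_k(t)}=\frac{e^{-4c_2a_kt}}s+4c_2\int_0^te^{-4c_2a_kt'}dt' .$$

**Lemma C.1.** *(a) The sequence $\ell_k$ is nonincreasing in $k$, and $\ell_k\le a_k+\min(s,C/t)$. If $a_kt\ge\Lambda$, then $\ell_k=(1+o(1))a_k$.*

*(b) For $j\le r'$, $\sum_{k\ge j}\ell_k\ge cn_j\ell_j/\log d$.*

*(c) If $j\le r'$ and $a_jt/\sqrt{n_j}$ is bounded away from zero, then $\sum_{k\ge j}|\ell_k-a_k|=o(n_ja_j)$, and each summand is $o(a_j)$.*

*Proof.* Part (a) follows from the formula and the equation $\dot\ell_k=4c_2\ell_k(a_k-\ell_k)$.

For (b), take $j\le k\le j+cn_j/\log d$, so that $a_k/a_j=1-O(1/\log d)$. The second terms of $1/\ell_k$ and $1/\ell_j$ are comparable. The first terms are comparable when $a_jt\le C\log d$, and are dominated by the second terms otherwise. Hence $\ell_k\ge c\ell_j$.

For (c), each index with $a_kt\ge\Lambda$ contributes $o(a_k)$. The other indices have $a_k=o(a_j)$, so their weights sum to $o(n_ja_j)$. Their total excess $\sum(\ell_k-a_k)^+$ is at most $d\min(s,C/t)$. This is $o(n_ja_j)$ under either alternative of Assumption 2. ∎

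Put $Q=\sum_k\lambda_k$ and $G(t;g)=\sum_k\lambda_kg_k^2$.

**Lemma C.2.** *(a) We have $1/P\le\lambda_k\le(1+o(1))\ell_k$ for all $k$, and $\lambda_k=(1+o(1))\ell_k$ for $k\ge J_+$.*

*(b) We have $\lambda_k\le CQ\log d/j_0$ and $\lambda_k(\lambda_k+|y_k|)\le C\eta Q$.*

*(c) If $X(g)\le\Lambda$, then $G\asymp Q$ and $\sum_k\lambda_kg_k^4\le CQ$.*

*Proof.* Part (a) follows from the induction hypothesis and

$$\frac1{\lambda_k(t)}=\frac1se^{-4c_2\int_0^ty_k}+4c_2\int_0^t\frac{b_k(t')}{\lambda_k(t')}\,e^{-4c_2\int_{t'}^ty_k}\,dt'. \tag{10}$$

Suppose first that $t<(1-\delta)\tau_1$. Then $\lambda_k=(1+o(1))\ell_k$ for all $k$. Lemma C.1(b) and (8) give (c) and the first bound in (b). For $t\le C\Lambda/a_1$, the second bound follows from $(\ell_1+a_1)\log d/j_0\le C\eta$. For later $t$, we have $Q\ge cj_0a_1$, and $a_1/j_0\asymp1/(z_1\tau_1)\le C\eta$.

Now suppose that $t\ge(1-\delta)\tau_1$, so $t\asymp\tau_J$. Part (a) and Lemma 5.1(b) give

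$$(1-o(1))\ell_k\mathbf 1_{k\ge J_+}\le\lambda_k\le\frac\omega t\mathbf 1_{k<J_-}+(1+o(1))\ell_k\mathbf 1_{k\ge J_-}. \tag{11}$$

By Lemma C.1(c), both sides have sum of order $n_Ja_J$ and maximum of order $a_J$. Also $|y_k|\le Ca_J$ and $a_J/n_J\asymp1/(z_J\tau_J)\le C\eta$. This proves (b), and (8) proves (c). ∎

The bounds (11) hold at all times. Define the *search clock*

$$\vartheta_j(t;g)=8c_4\int_0^t\frac{|y_j|\lambda_j}{G(t';g)}\,dt'.$$

For $j>r'$, (7) shows that $|y_j|$ and $\lambda_j$ are at most $1+o(1)$ times their values for $r'$. Every upper bound below therefore extends to these coordinates, with $n_j,z_j,a_j,\tau_j$ replaced by their values at $r'$. We write the arguments for $j\le r'$.

**Lemma C.3.** *Let $X(g)\le n_j^{3/4}$. Then $\lambda_j/G\le C\log d/n_j$ at all times, and*

$$\vartheta_j(t;g)\le8c_4a_j^2(1-\delta)\,\Theta\Big(\frac{t\wedge(1+\delta)\tau_j}{1-\delta}\Big)+o(1/z_j)\le C/z_j .$$

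*If $t\le(1+\delta)\tau_j$ and $y_j\ge(1-\delta^2)a_j$ on $[0,t]$, then also*

$$\vartheta_j(t;g)\ge(1-2\delta^2)\,8c_4a_j^2(1+\delta)\,\Theta\Big(\frac t{1+\delta}\Big)-o(1/z_j).$$

*If in addition $t\asymp\tau_j$, then $\lambda_j\ge a_j/2$ and $G\le Cn_ja_j$.*

*Proof.* Fix a small constant $\delta'$. Apply (8) and (11) on four time intervals.

1. For $t\le C\Lambda/a_j$, the coordinates $k\ge j$ give $G\ge cn_j\ell_j/\log d$. The clock gains $O(\Lambda\log d/n_j)=o(1/z_j)$.
2. From then until $\delta'\tau_j$, the same coordinates give $G\ge cn_ja_j$. The clock gains $O(\delta'/z_j)$.
3. On $[\delta'\tau_j,(1+\delta)\tau_j]$, both $n_{J_\pm}$ are comparable to $n_j$. Lemma C.1(c) gives
$$(1-o(1))\,B\big(t/(1-\delta)\big)\le G\le(1+o(1))\,B\big(t/(1+\delta)\big).$$
Here $|y_j|\lambda_j\le(1+o(1))a_j^2$. Under the extra hypothesis, (10) also gives $\lambda_j\ge(1-\delta^2-o(1))a_j$.
4. After $(1+\delta)\tau_j$, we have $G\ge cn_Ja_J\ge cn_j^{3/2}/t$ and $|y_j|,\lambda_j\le2\omega/t$. The clock gains $O(\omega^2n_j^{-3/2}\log d)=o(1/z_j)$.

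Add the contributions, note that $a_j^2\Theta(\delta'\tau_j)=O(\delta'/z_j)$, and let $\delta'\to0$. ∎

### C.2 Single neurons

A *test particle* is a path with $w(0)=\sqrt s\,g$ and

$$|\dot w-F_t(w)|\le\epsilon_t|w|,\qquad \int\epsilon_t\,dt\le P\iota^4 .$$

Write

$$w_k=\Gamma\sqrt{\lambda_k}\,\zeta_k,\qquad \Gamma=\exp\Big(-\int_0^t\sum_ly_l\psi(p_l)\,dt'\Big)\le2,$$

so that $\zeta(0)=g$. Coordinate $k$ *dies* at the first time that $|\zeta_k|\le\iota^3|\zeta|$. A living coordinate $j$ *takes off* at the first time that $\zeta_j^2\ge n_j^{3/4}$. Below, $\mathrm{err}$ denotes a function with $\int|\mathrm{err}|\,dt\le C\omega^{-2}$.

**Lemma C.4.** *Every test particle has the following properties.*

*(a) A dead coordinate has $p_k\le P\iota^6$ forever. A living coordinate satisfies*

$$\frac d{dt}\log\zeta_k^2=2y_kq(p_k)+\mathrm{err}, \tag{12}$$

$$\frac d{dt}\log\frac{w_k^2}{\lambda_k}=2y_k(q-\psi)(p_k)-2\sum_{l\ne k}y_l\psi(p_l)+\mathrm{err}\le4c_*y_k^++\mathrm{err}. \tag{13}$$

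*(b) Suppose $|g'_l|\le|g_l|$ for all $l$, and $X(g')\le n_j^{3/4}$. Until $j$ dies or takes off,*

$$\zeta_j^{-2}\ge(1-C\omega^{-2})g_j^{-2}-(1+o(1))\vartheta_j(t;g').$$

*(c) Suppose moreover that $X(g')\le\Lambda$, and let $S=\{k:g_k=g'_k\}$. Every living $k\in S$ has $\zeta_k^2=(1+O(\omega^{-2}))g_k^2$ and $p_k\le C\lambda_kg_k^2/Q$. Also $\sum_{k\in S}|y_k|\psi(p_k)\le C\eta$.*

*If $\epsilon_t\equiv0$, all coordinates may be treated as living.*

*Proof.* Since $U_t$ is even in $w_k$, we have $|\partial_kU_t|\le\omega\eta|w_k|$. So (4) gives

$$\dot\zeta_k=\zeta_k\big(y_kq(p_k)+O(\omega\eta)\big)+O(P\epsilon_t|\zeta|).$$

Because $y_k\ge-2\iota$, the norm $|\zeta|$ is nondecreasing up to a factor $1+o(1)$. While $|\zeta_k|\le2\iota^3|\zeta|$, we have $p_k\le P\iota^6$. Grönwall's inequality then keeps a dead coordinate in this range. For a living coordinate, the last error contributes at most $P\iota$ in total to $\log\zeta_k^2$. This proves (a).

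At its death, a coordinate satisfies $|g_k|\le2\iota^3|\zeta|$. Together with (12), this gives $\sum_l\lambda_l\zeta_l^2\ge(1-o(1))G(t;g)$. Hence

$$p_j\le(1+o(1))\,\lambda_j\zeta_j^2/G(t;g').$$

Before take-off this is $o(1)$, by Lemma C.3. So $q(p_j)=(4c_4+o(1))p_j$, and (12) yields

$$\frac d{dt}\zeta_j^{-2}\ge-(1+o(1))\dot\vartheta_j-|\mathrm{err}|\,\zeta_j^{-2}.$$

Integrating proves (b).

In (c), $g_k^2\vartheta_k\le C\Lambda/z_1\le C\omega^{-3}$. So (b) and (12) give the bounds on $\zeta_k$ and $p_k$. Finally, Lemma C.2 gives

$$\sum_{k\in S}|y_k|\psi(p_k)\le CQ^{-2}\sum_{k\in S}|y_k|\lambda_k^2g_k^4+P\iota^{12}\le C\eta .\qquad\blacksquare$$

**Lemma C.5.** *Dense reference particles satisfy $|u|^2\asymp Q$ and $\bar u_k^2\le C\Lambda\lambda_k/Q=o(1)$. Moreover,*

$$b_k=(1+O(\omega^{-2}))\lambda_k,\qquad \|\nabla^2U_t\|\le C\max_k\frac{\lambda_k^2}Q\le C\eta,\qquad U_t(e_k)\le C\frac{\lambda_k^2}Q=o(\lambda_k),$$

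*and $\dot b_k\ge b_k\big(4c_2(y_k-b_k)-C\eta\big)$.*

*Proof.* Lemma C.4(c) with $g'=g$ gives $u_k^2=(1+O(\omega^{-2}))\lambda_kg_k^2$. The first claims follow from Lemmas C.2 and B.1(b), which also give $\int_{\mathcal D}u_k^4/|u|^2\,d\nu\le C\lambda_k^2/Q$. Lemma F.2 then bounds $U_t$. The last claim follows from (4) and Lemma C.4(c). ∎

## D Stage 2: emergence of the target directions

**Lemma D.1.** *We have $E=\int(\phi(w)-\phi(u))\,d\nu+Z$ with $\|Z\|\le P\iota^8$, and $\|E\|\le P\iota^4$. Every true neuron is a test particle, and*

$$\dot{\hat a}_j=4\hat a_j\big[(c_2+c_*)(a_j-\hat a_j)-c_2b_j-U_t(e_j)\big]+O\big(P(\iota^4+|\chi|)\big). \tag{14}$$

*In particular, $\hat a_j\le a_j+P\iota^4$.*

*Proof.* The term $Z$ has three parts:

- The sampling error $\int_{\mathcal D}\phi(u)\,d\nu-\tilde f$ has norm at most $P\iota^{10}$. This follows from Lemma B.1(d), since the error is $P$-Lipschitz in time.
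- The rounding error is bounded by (9).
- The difference $\int_{\mathcal E}\phi(u)\,d\nu-\sum_k\hat a_k\phi(e_k)$ has norm $O(\Delta^2)$.

Lemma F.1 now gives $\|E\|\le P\Delta+\|Z\|$. By (5) and (9), true neurons are test particles.

The field $F_t$ is odd, 1-homogeneous and $P$-Lipschitz. For an exceptional neuron, it follows that

$$|w_jF_{t,j}(w)-w_j^2F_{t,j}(e_j)|\le P|w||w-u|.$$

Indeed, either $u=w_je_j$ or $|w_j|\le|w-u|$. Integrating over $\mathcal E$ and using (4) gives (14). The bracket in (14) is negative when $\hat a_j>a_j$, which proves the last claim. ∎

**Lemma D.2** (Amplification). *Every living coordinate of an exceptional neuron satisfies*

$$w_j^2\le P\exp\big(0.6g_j^2+X(g)/100\big).$$

*Moreover, $\hat a_j\le P\iota^6$ for $t\le(1-\delta)\tau_j$.*

*Proof.* The integral of $y_j^+$ after time $(1+\delta)\tau_j$ is $O(\omega\log d)=o(\Lambda)$. We distinguish three cases.

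*Case 1: $X>n_j^{3/4}$.* Since $X\le4\log m$, we have $z_j=\sqrt{n_j}$. Thus $a_j\tau_j\le C\sqrt{n_j}=o(X)$, and (13) gives $w_j^2\le Pe^{X/100}$.

*Case 2: $X\le n_j^{3/4}$, and $j$ has not taken off.* Then $w_j^2\le P$.

*Case 3: $X\le n_j^{3/4}$, and $j$ took off at time $t_g$.* Put $z=g_j^2$. Lemmas C.4(b) and C.3 give

$$\frac1z\le8c_4a_j^2(1-\delta)\,\Theta\Big(\frac{t_g\wedge(1+\delta)\tau_j}{1-\delta}\Big)+o(1/z_j). \tag{15}$$

In particular, $z\ge cz_j$. We claim that

$$t_g\ge(1-\delta)\Big(\tau_j-\frac z{8c_*a_j}\Big).$$

This is trivial if $z\ge8c_*a_j\tau_j$. Otherwise $z\le Cz_j$, because also $z\le3\log m$. Then (15) and Lemma B.1(a) show that $\big(t_g/(1-\delta),(1-3\delta/4)z\big)$ is feasible for $j$, which proves the claim.

Integrating (13) from $t_g$ now gives

$$w_j^2\le Pe^{(1-\delta)z/2}\ \text{ for }t\le(1-\delta)\tau_j,\qquad w_j^2\le Pe^{z/2+8c_*\delta a_j\tau_j}\ \text{ for all }t.$$

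Fix a large constant $C_1$, before choosing $\delta$. If $a_j\tau_j\le C_1z_j$, the last exponent is at most $0.6z$ for small $\delta$.

If $a_j\tau_j>C_1z_j$, then $z_j=\log m$ by Lemma A.1(a). By (2), the pair $(t,2\log m)$ is infeasible for $t<(1-C/C_1)\tau_j$. Lemma A.1(b) and (15) then give

$$z\ge(2-C/C_1-C\delta-o(1))\log m\ge1.7\log m .$$

Hence $w_j^2\le m\hat a_j\le Pe^{0.6z}$. This proves the first assertion.

For the second, take $t\le(1-\delta)\tau_j$. Dead coordinates contribute at most $P\iota^6$ to $\hat a_j$. By Lemma B.1(a), Cases 1 and 2 contribute at most $P\int_{X>\Lambda}e^{X/100}d\nu\le P\iota^{10}$. Case 3 contributes at most $Pe^{-c\delta z_j}\le\iota^{10}$. ∎

**Lemma D.3** (Growth and exclusion). *There is $c>0$ such that $\max(a_j-\hat a_j,\lambda_j)\le C_\delta/t$ for all $t\ge(1+\delta-c\delta)\tau_j$.*

*Proof.* Let $t_1$ be the first time that $\hat a_j=\delta^2a_j/2$. Steps 1–3 concern times $t\le t_1\wedge(1+\delta)\tau_j$, where $y_j\ge(1-\delta^2)a_j$.

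Take $g\in W_j$ and apply Lemma C.4(c) with $g'=g^{(j)}$. The other living coordinates of $\zeta$ barely change, and $|\zeta_j|$ is nearly nondecreasing. So $j$ stays alive, and

$$p_j\ge(1-o(1))\frac{\lambda_j\zeta_j^2}{G(t;g')+\lambda_j\zeta_j^2}.$$

*Step 1: take-off.* Before take-off, this bound and (12) give

$$0<\zeta_j^{-2}\le(1+o(1))g_j^{-2}-(1-o(1))\vartheta_j(t;g').$$

We have $g_j^{-2}\le(1+\delta/2)/z_j^*$ and $8c_4a_j^2z_j^*\Theta(t_j^*)\ge1$. The lower bound in Lemma C.3 therefore implies

$$\Theta\big(t/(1+\delta)\big)\le(1-\delta/4)\,\Theta(t_j^*).$$

By Lemma A.1(b), take-off occurs by time $t_2=(1+\delta-c\delta)t_j^*$. Note that $t_2\asymp\tau_j$.

*Step 2: alignment.* After $t_2$, Lemma C.3 and (12) give

$$\frac d{dt}\log\zeta_j^2\ge ca_j\min(\zeta_j^2/n_j,1)+\mathrm{err}.$$

Within a further time $C(n_j^{1/4}+\log d)/a_j=o(\tau_j)$, we reach $\zeta_j^2\ge n_j^2$. From then on $p_j=1-o(1)$.

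*Step 3: growth.* By the identity in (13) and Lemma C.4(c), $w_j^2/\lambda_j\ge1$ throughout. After alignment, its logarithm grows at rate at least $(1-2\delta^2)4c_*a_j+\mathrm{err}$. Since $\lambda_j\ge a_j/2$ and $\nu(W_j)\ge e^{-z_j^*/2}$,

$$t_1\le t_2+o(\tau_j)+(1+3\delta^2)\frac{z_j^*}{8c_*a_j}\le(1+\delta-c'\delta)\tau_j$$

for a constant $c'>0$.

*Step 4: exclusion.* Fix $\gamma\in\big(c_2/(c_2+c_*),1\big)$ and put $V=\max(a_j-\hat a_j,\gamma\lambda_j)$. Since $t_1>(1-\delta)\tau_j$, we have $\lambda_j(t_1)\le(1+o(1))a_j$. Thus $V(t_1)\le(1-c_\delta)a_j$.

Recall that $b_j=(1+o(1))\lambda_j$ and $U_t(e_j)=o(\lambda_j)$. When the first entry attains the maximum, (14) gives $\dot V\le-c\hat a_jV$. When the second does, the equation for $\lambda_j$ gives $\dot V\le-cV^2$. Both hold up to errors of total integral $P\iota^4$.

So $\hat a_j$ stays above a fixed fraction of $a_j$, and $\dot V\le-c_\delta V^2$ up to the same errors. Hence

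$$V\le\frac{C_\delta}{t-t_1}+P\iota^4 .$$

The lemma follows with $c=c'/2$. ∎

## E Proof of the coupling bound

**Lemma E.1.** *We have $\int\max_k(y_k-b_k)^+\,dt\le CH$.*

*Proof.* Put $\Sigma_k=\hat a_k+b_k\ge1/P$. By (9), it suffices to bound $\max_{k\le r}(a_k-\Sigma_k)^+$. Let $Y_k=\log(a_k/\Sigma_k)$. Equation (14) and Lemma C.5 give

$$\dot Y_k\le-4c_2a_k(1-e^{-Y_k})+\eta',$$

where $\eta'\ge0$ does not depend on $k$ and $\int\eta'\,dt\le1$.

Consider a class of indices with $\alpha\le a_k<2\alpha$. Each of its $Y_k$ lies below the nonnegative solution of

$$\dot Y=-4c_2\alpha(1-e^{-Y})+\eta',\qquad Y(0)=1+\log^+(a_1/s).$$

Within the class, $(a_k-\Sigma_k)^+\le2\alpha(1-e^{-Y})$. The integral of the right side is at most $C(Y(0)+1)$. Sum over the $O(\log(2a_1/a_r))$ classes. ∎

**Proof of Lemma 6.1.** Put $\mu=2c_2\max_k(y_k-b_k)^++C\Lambda\eta$. By Lemma E.1, $\exp\int\mu\,dt\le P$.

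*Dense neurons.* On the ball $|w-u|\le\iota|u|$, Lemmas C.2 and C.5 give $\max_k|y_k|p_k\le C\Lambda\eta$. By Lemma F.2(a), the higher-order teacher terms in $F_t$ have Jacobian of norm at most $C\Lambda\eta$ there. Together with the bound on $\nabla^2U_t$, this gives

$$\langle F_t(w)-F_t(u),w-u\rangle\le\mu|w-u|^2 .$$

Since $w$ is a test particle and $1/P\le|u|\le P$, Grönwall's inequality yields

$$|w-u|\le P\iota^4|u|. \tag{16}$$

So $w$ never leaves the ball.

*Exceptional neurons.* Let $j$ be the largest coordinate. For almost every $t$, $\frac12\frac d{dt}|w-u|^2=\langle\dot w,w-u\rangle$. By (4) and $y_l\ge-2\iota$,

$$\langle F_t(w),w-u\rangle\le\mu|w-u|^2+P\sum_{l\ne j}p_lw_l^2 .$$

A dead coordinate contributes at most $P\iota^{12}|w|^2$ to the sum. The coordinate $j$ is alive, because $p_j\ge1/d$. For living $l\ne j$, apply Lemma D.2 to both $l$ and $j$, and use $w_l^2\le w_j^2$:

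$$w_l^2\le P\exp\big(0.6\min(g_j^2,g_l^2)+X/100\big).$$

For each fixed pair $j\ne l$, Hölder's inequality and Lemma B.1(a) bound the integral of the right side over $\mathcal E$ by

$$P\Big(\int e^{0.9\min(g_j^2,g_l^2)}d\nu\Big)^{2/3}\Big(\int_{X>\Lambda}e^{0.03X}d\nu\Big)^{1/3}\le P\iota^{10}.$$

Summing over pairs only changes $P$.

*Interaction.* By Lemmas D.1 and F.1 and Hölder's inequality,

$$\int D\phi(w)(w-u)\,d\nu=E-Z+R,\qquad \|R\|\le P\Delta^{5/4}\le P\iota^5 .$$

The term $-D\phi(w)^*E$ in (5) therefore contributes

$$-\langle E,E-Z+R\rangle\le\tfrac14\|Z-R\|^2\le P\iota^{10}.$$

Combining the three estimates gives

$$\tfrac12\tfrac d{dt}\Delta^2\le\mu\Delta^2+P\iota^{10}+P|\chi| .$$

Also $\Delta(0)^2\le s\int_{\mathcal E}|g|^2d\nu\le P\iota^{10}$. By (9) and Grönwall's inequality, $\Delta^2\le P\iota^{10}$. ∎

## F Technical lemmas

**Lemma F.1.** *We have $\|D\phi(w)\|\le C|w|$ and*

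$$\|\phi(w)-\phi(u)-D\phi(w)(w-u)\|\le C(|w|+|u|)^{3/4}|w-u|^{5/4}.$$

*Proof.* The degree-$i$ component of $\phi$ is isometric to $\sqrt{c_i}\,|w|^2\bar w^{\otimes i}$. The map $w\mapsto|w|^2\bar w^{\otimes i}$ has first derivative of norm at most $C\sqrt i\,|w|$. Away from the origin, its second derivative has norm at most $Ci$. Its Taylor remainder is therefore at most

$$C\min\big\{\sqrt i\,(|w|+|u|)|w-u|,\ i|w-u|^2\big\}\le Ci^{5/8}(|w|+|u|)^{3/4}|w-u|^{5/4}.$$

Square, multiply by $c_i$, and sum using Assumption 1. ∎

**Lemma F.2.** *(a) For unit vectors $v,\xi$ and $\rho=v^\top\bar w$,*

$$\big|\xi^\top\nabla_w^2\big(|w|^2\kappa(\rho)\big)\xi\big|\le C\rho^2\big(\rho^2+(v^\top\xi)^2\big).$$

*(b) Let $N_k=\int_{\mathcal D}u_k^4/|u|^2\,d\nu$. Then $U_t(e_k)\le c_*N_k$ and $\|\nabla^2U_t\|\le C\max_kN_k$.*

*Proof.* Put $v_\perp=v-\rho\bar w$. The quadratic form in (a) equals

$$2\kappa-\rho\kappa'+\rho\kappa'(\bar w^\top\xi)^2+2\kappa'(\bar w^\top\xi)(v_\perp^\top\xi)+\kappa''(v_\perp^\top\xi)^2 .$$

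For $|\rho|\le1/2$, use that $\kappa$ vanishes to fourth order at zero. For $|\rho|>1/2$, the form is bounded by a constant, because $|v_\perp|^2=1-\rho^2$ and $i(i-1)\rho^{i-2}(1-\rho^2)\le Ci$. This proves (a).

The first bound in (b) follows from $\kappa(\rho)\le c_*\rho^4$. For the second, let $v$ be a uniform sign flip of $\bar u$. For every unit vector $\xi$,

$$\mathbb E(v^\top\xi)^4\le3\Big(\sum_k\bar u_k^2\xi_k^2\Big)^2\le3\sum_k\xi_k^2\bar u_k^4 .$$

The bound in (a) is at most $C\big((v^\top\bar w)^4+(v^\top\xi)^4\big)$. Average over signs and integrate against $|u|^2d\nu$. ∎

**Well-posedness.** The same bound on $i(i-1)\rho^{i-2}(1-\rho^2)$ controls the pair force $\nabla_w\langle\phi(w),\phi(w')\rangle$. Its derivative in $w$ is $O(|w'|^2)$, and its derivative in $w'$ is $O(|w||w'|)$. So the true and reference flows are locally Lipschitz equations in $L^2(\nu)$, and they have unique solutions.

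The true flow exists for all time because the loss bounds its mass. The reference flow exists on $[0,T]$ for every driver, because

$$\frac d{dt}\int_{\mathcal D}|u|^2d\nu=4\Big\langle\tilde f,\sum_ky_k\phi(e_k)-\tilde f\Big\rangle\le\Big\|\sum_ky_k\phi(e_k)\Big\|^2 .$$
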